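# The true cost of an exponential tilt: When does the Gelbrich budget measure a shift in an exposure mixture?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate incremental interventions can be compared by giving each exponential tilt the same Gelbrich distance from the observed exposure distribution. That distance uses two moments and stands in for the Wasserstein cost of moving the exposures. We determine when the substitution is exact and how far it can fail. For arbitrary covariates, the Gelbrich formula gives the cost of every tilt if and only if the exposures split along orthogonal subspaces into a Gaussian component and Wishart components on symmetric cones. Exactness to first order along the single-exposure shifts already forces this structure. For log-concave exposures in dimension $q$ with condition number at most $\kappa$, the worst ratio of true to nominal squared cost is of exact order $q\kappa$, and no lower bound based on moments up to a fixed order improves this rate. Finally, under a rank condition, the Gelbrich-optimal shift of a strongly correlated mixture overspends its budget, and overstates the attainable health benefit, by a factor of at least order $\sqrt{\kappa}$.

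## 1 Introduction

The components of an air pollution mixture are strongly correlated, so many exposure combinations are never observed. Incremental interventions avoid extrapolating to them by exponentially reweighting the observed exposure distribution (Kennedy, 2019; Díaz and Hejazi, 2020; Schindl et al., 2024). With several exposures the tilt has a direction, and directions must be put on a common scale before one is recommended. Huang et al. (2026) propose the 2-Wasserstein distance for this purpose. For tractability they replace it with the moment formula of Gelbrich (1990), and they minimize the mean outcome over a level set of that formula. They observe that the formula is exact for normal exposures and argue that it is usually close otherwise. We ask for which exposure distributions it is the true cost of a tilt, and what happens for the others.

For a given pair of distributions, the Gelbrich bound is attained exactly when one is the image of the other under an affine map with symmetric positive definite matrix (Gelbrich, 1990; Cuesta-Albertos et al., 1996). This covers elliptical distributions with a common generator, while different generators are studied by Ansari and Rüschendorf (2026). Taşkesen (2025) obtains closed-form transport maps on group orbits, including real Wishart families. These results supply examples, but they do not say which distributions are related in this way to all of their tilts.

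A second line of work studies exponential families with symmetries. Ferguson (1962) treats location and scale families on the line. Letac (1989), Casalis (1991a) and Ishi and Kołodziejek (2019) characterize families that are invariant under a prescribed group. Casalis (1991b) derives Wishart laws on symmetric cones from a homogeneous quadratic variance function. In our problem no group, cone or variance function is given, and all three must be recovered from the transport cost.

We prove three results. Theorem 1 classifies the exposure models for which the Gelbrich formula is exact. Theorem 2 finds the order of the worst error over log-concave exposures, jointly in dimension and collinearity, and shows that higher moments do not reduce it. Theorem 3 shows that optimizing over the Gelbrich level set selects tilts whose cost is understated. To our knowledge, none of these questions has been settled before.

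## 2 Three Costs of an Exponential Tilt

Let $X$ be covariates, $W\in\mathbb R^q$ exposures and $Y$ an outcome, with $\mu(x,w)=\mathbb E[Y\mid X=x,W=w]$. Write $F_x$ for the law of $W$ given $X=x$ and $\Lambda_x(t)=\log\int e^{\langle t,w\rangle}F_x(dw)$. We assume the following throughout.

**(A1)** $\mathbb E e^{\rho\|W\|}<\infty$ for some $\rho>0$.

**(A2)** $\operatorname{Cov}(W\mid X)$ is positive definite almost surely.

The tilt $\delta\in\mathbb R^q$ replaces $F_x$ by
$$
F_{x,\delta}(dw)=r_\delta(w,x)F_x(dw),\qquad r_\delta(w,x)=\exp\{\langle\delta,w\rangle-\Lambda_x(\delta)\}.
$$
Under consistency and no unmeasured confounding, its incremental effect is $\theta(\delta)=\mathbb E[(r_\delta-1)\mu(X,W)]$. Let $P_\delta=\mathbb E F_{X,\delta}$ be the resulting marginal law, with mean $m_\delta$ and covariance $\Sigma_\delta$. We call $\delta$ admissible if $\Lambda_X(\delta)<\infty$ almost surely and $P_\delta$ has finite second moments. All small tilts are admissible.

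With $d_W$ the 2-Wasserstein distance, define
$$
\begin{aligned}
G(\delta)&=\|m_\delta-m_0\|^2+\operatorname{tr}\big\{\Sigma_0+\Sigma_\delta-2(\Sigma_0^{1/2}\Sigma_\delta\Sigma_0^{1/2})^{1/2}\big\},\\
D(\delta)&=d_W^2(P_0,P_\delta),\\
C(\delta)&=\mathbb E\,d_W^2(F_X,F_{X,\delta}).
\end{aligned}
$$
Here $G$ is the Gelbrich budget of Huang et al. (2026). It equals the squared Wasserstein distance between two Gaussian laws with the given moments. The quantity $D$ is the marginal cost that $G$ is meant to approximate. The quantity $C$ is the cost of carrying out the intervention, meaning the least mean squared change in exposure that produces $F_{X,\delta}$ while each unit keeps its covariates. We always have
$$
G(\delta)\le D(\delta)\le C(\delta),
$$
and $D=C$ when $W$ is independent of $X$. An optimal shift $\delta_c^*$ is a minimizer of $\theta$ over $\mathcal M_c=\{\delta:G(\delta)=c^2\}$.

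## 3 Exposure Models with an Exact Gelbrich Formula

### 3.1 Gaussian–Wishart Models

Tilting a normal variable translates it, and tilting a gamma variable rescales it. The multivariate version of the second example lives on a symmetric cone. We use the following standard facts (Faraut and Korányi, 1994, Chapters II–V and VII).

A Euclidean Jordan algebra is a Euclidean space with a commutative bilinear product $\circ$ and a unit $\mathbf 1$, such that the operators $M(y):z\mapsto y\circ z$ are symmetric and $M(y)$ commutes with $M(y^2)$. It has a trace, a determinant and an open cone $\Omega$ of invertible squares. The simple algebras are the real line, the Lorentz algebras of dimension at least three, the Hermitian matrices over the reals, complex numbers or quaternions, and one exceptional algebra of dimension 27.

The Wishart law with rate $\lambda\in\Omega$ and shape $p>0$ has moment generating function $\{\det\lambda/\det(\lambda-t)\}^p$. It exists exactly when $p$ lies in the Gindikin set of the algebra, which contains all large $p$. On the line it is a gamma law. On the Lorentz cone $\{w\in\mathbb R^d:w_1>\|w_{-1}\|\}$, for $p>d/2-1$, its density is proportional to $(w_1^2-\|w_{-1}\|^2)^{p-d/2}e^{-\langle\lambda,w\rangle}$.

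We call the exposure model *Gaussian–Wishart* if there is an orthogonal decomposition $\mathbb R^q=V_0\oplus V_1\oplus\dots\oplus V_J$, in which $V_1,\dots,V_J$ are simple Euclidean Jordan algebras for the ambient inner product, such that for almost every $x$ and all $t$ near zero,
$$
\Lambda_x(t)=\langle a(x),t_0\rangle+\tfrac12\langle St_0,t_0\rangle+\sum_{j=1}^J\Big\{\langle v_j,t_j\rangle-p_j(x)\log\frac{\det(\lambda_j-t_j)}{\det\lambda_j}\Big\}. \tag{1}
$$
Here $t_j$ is the projection of $t$ on $V_j$, $S$ is positive definite on $V_0$, $v_j\in V_j$, $\lambda_j\in\Omega_j$ and $p_j(x)>0$. We allow $V_0=\{0\}$ or $J=0$. The components are conditionally independent, and covariates affect only the Gaussian mean $a(x)$ and the Wishart shapes $p_j(x)$.

### 3.2 Classification

Let $e_1,\dots,e_q$ be the coordinate vectors, so that $se_i$ is a single-exposure shift.

**Theorem 1 (Exactness of the Gelbrich formula).** *Under (A1) and (A2), the following are equivalent.*

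*(i) For each $i=1,\dots,q$, $\liminf_{s\to0}C(se_i)/G(se_i)=1$.*

*(ii) $G(\delta)=D(\delta)=C(\delta)$ for every admissible $\delta$.*

*(iii) The exposure model is Gaussian–Wishart.*

The proof is given in Appendix B. It also shows that in a Gaussian–Wishart model, each tilt is implemented at least cost by one affine rule that does not use the covariates. For a gamma component this rule is a proportional rescaling about the background level $v_j$. In every other model, at least one single-exposure shift has a relative error that stays bounded away from zero as the shift becomes small.

The theorem rules out several natural candidates. A Wishart component is unbounded and lies in a translate of a pointed cone, so it is not centrally symmetric. Hence the only exact models with elliptical conditional laws are Gaussian.

Next consider a location model $W=m(X)+\varepsilon$, with $\varepsilon$ independent of $X$, as fitted by Huang et al. (2026). A constant conditional covariance makes each $p_j$ constant, so $m(X)$ can vary only along $V_0$. If $\operatorname{Cov}\{m(X)\}$ is nonsingular, exactness therefore requires Gaussian errors.

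Nor is it enough that tilts be linear images of one another. Wishart families on homogeneous cones have that property (Ishi and Kołodziejek, 2019), but they are not exact unless the cone is symmetric.

Without covariates, Theorem 1 also classifies equality of $G$ and $D$. With covariates, marginal equality is a weaker requirement, although bounded exposures never satisfy it.

**Proposition 1 (Marginal cost).** *(a) If $W$ is bounded, then $G(\delta)<D(\delta)$ for every $\delta\ne0$. (b) There are models with $G=D$ everywhere that are not Gaussian–Wishart.*

In the example for (b), the cheapest marginal transport pairs units with different covariates, which an intervention on exposures cannot do.

## 4 Worst-Case Accuracy and Optimal Shifts

### 4.1 Sharp Rate for Log-Concave Exposures

In this subsection there are no covariates, so $C=D$, and $W$ has a log-concave density. One might hope to repair the Gelbrich formula by adding skewness, kurtosis and further moments. To cover all such lower bounds at once, define for $k\ge2$
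$$
G_k(\delta)=\inf d_W^2(P,P'),
$$
where $P$ and $P'$ range over laws with the same moments of total order at most $k$ as $P_0$ and $P_\delta$, respectively. This is the largest lower bound for the cost that can be computed from those moments. We have $G=G_2\le G_k\le D$.

Let $R_k(q,\kappa)$ be the supremum of $D(\delta)/G_k(\delta)$ over all log-concave laws on $\mathbb R^q$ with $\lambda_{\max}(\Sigma_0)/\lambda_{\min}(\Sigma_0)\le\kappa$ and all admissible $\delta\ne0$.

**Theorem 2 (Sharp worst-case rate).** *There is a universal constant $K$, and for each $k\ge2$ a constant $c_k>0$, such that for all $q\ge2$ and $\kappa\ge1$,*
$$
c_k\,q\kappa\le R_k(q,\kappa)\le K\,q\kappa .
$$

The upper bound holds for tilts of any size. It guarantees that every tilt in $\mathcal M_c$ has Wasserstein size between $c$ and $c\sqrt{Kq\kappa}$. The lower bound shows that the effects of dimension and collinearity multiply, and that no fixed order of moments removes either one. The proof is given in Appendix C.

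### 4.2 Optimal Shifts

A worst-case error would matter less if the optimal shift avoided the directions in which it occurs. We now show that it is drawn to such directions. Covariates are again allowed.

Let $q\ge3$. Fix the law of $(X,Z)$, where $Z\in\mathbb R^q$ has mean zero and identity covariance and satisfies (A1) and (A2). Consider the mixture
$$
W=(Z_1,\kappa^{-1/2}Z_2,\dots,\kappa^{-1/2}Z_q),
$$
which has one dominant principal component. Up to rotation and scale, this is the covariance of $q$ pollutants with common correlation $\varrho\ge0$, where $\kappa=\{1+(q-1)\varrho\}/(1-\varrho)$. Let $\mu(x,w)=\mu_0(x)+\mu_1(w)$, where $\mu_0(X)$ is integrable and $\mu_1$ is a fixed 1-Lipschitz function. Put $h(z)=\mu_1(z,0,\dots,0)$.

**(A3)** The vectors $\mathbb E\operatorname{Cov}(Z,Z_1\mid X)$, $\mathbb E\operatorname{Cov}(Z,Z_1^2\mid X)$ and $\mathbb E\operatorname{Cov}\{Z,h(Z_1)\mid X\}$ are linearly independent.

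This condition fails when $h$ is affine. For every other $h$, it holds for some log-concave laws arbitrarily close to the Gaussian.

**Theorem 3 (Overspending by the optimal shift).** *Under (A3), there are positive constants $a,c_0,\kappa_0$ such that for all $\kappa\ge\kappa_0$ and $0<c\le c_0\kappa^{-1/2}$,*
$$
\inf_{\delta\in\mathcal M_c}\theta(\delta)\le-a\sqrt\kappa\,c,
\qquad\text{whereas}\qquad
\inf_{\delta:\,D(\delta)\le c^2}\theta(\delta)\ge-c .
$$
*Every optimal shift satisfies $D(\delta_c^*)\ge a^2\kappa\,c^2$.*

At $c=c_0\kappa^{-1/2}$, the nominal budget tends to zero as the correlation grows, while the reported benefit stays bounded away from zero. This is a property of the estimand and does not involve sampling error. For log-concave exposures without covariates, Theorem 2 shows that the order $\sqrt\kappa$ cannot be exceeded. The proof is given in Appendix D.

## 5 Discussion

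The Gelbrich formula is the true cost of all exponential tilts exactly in Gaussian–Wishart models. Outside that class, equal Gelbrich budgets need not mean comparable interventions, and optimization can exploit the difference. A simple check is available to analysts. For any 1-Lipschitz function $f$, the incremental effect on the pseudo-outcome $f(W)$ is at most $\sqrt{D(\delta)}$ in absolute value. An effect larger than $c$ at a fitted shift therefore reveals overspending. We have not reanalyzed the data of Huang et al. (2026) and make no claim about the size of the error there.

Some questions remain. We have not classified the weaker equality $G=D$ in the presence of covariates. The constants $c_k$ are not explicit, and the examples that attain the factor $q$ use large tilts. Finally, an extension of Theorem 2 to $C$ with covariates must restrict heteroscedasticity. Indeed, if $W\mid X\sim N\{0,\sigma^2(X)\}$ with $\sigma$ bounded, then $C(\delta)/G(\delta)\to\mathbb E\sigma^4/(\mathbb E\sigma^2)^2$ as $\delta\to0$, and this limit can be arbitrarily large.

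## References

Ansari, J. and Rüschendorf, L. (2026). Quadratic Wasserstein transport for elliptical distributions. arXiv:2611.32773.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, 12.

Casalis, M. (1991a). Familles exponentielles naturelles sur $\mathbb R^d$ invariantes par un groupe. *International Statistical Review*, 59.

Casalis, M. (1991b). Les familles exponentielles à variance quadratique homogène sont des lois de Wishart sur un cône symétrique. *C. R. Acad. Sci. Paris Sér. I*, 312.

Cuesta-Albertos, J. A., Matrán-Bea, C., and Tuero-Díaz, A. (1996). On lower bounds for the $L^2$-Wasserstein metric in a Hilbert space. *Journal of Theoretical Probability*, 9.

Díaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. *Journal of the Royal Statistical Society, Series B*, 82.

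Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.

Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, 33.

Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147.

Huang, Z., Dong, K., Lin, T., and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.

Ishi, H. and Kołodziejek, B. (2019). Characterization of the Riesz exponential family on homogeneous cones. arXiv:1605.03896.

Kannan, R., Lovász, L., and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association*, 114.

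Letac, G. (1989). A characterization of the Wishart exponential families by an invariance property. *Journal of Theoretical Probability*, 2.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24.

Rademacher, L. (2012). On the monotonicity of the expected volume of a random simplex. *Mathematika*, 58.

Schafer, R. D. (1966). *An Introduction to Nonassociative Algebras*. Academic Press.

Schindl, K., Shen, S., and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Taşkesen, B. (2025). Optimal transport on Lie group orbits. arXiv:2508.09377.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

## Appendix A: Preliminary results

**Lemma 1 (Smoothness at the origin).** *If $\mathbb Ef(W)^2<\infty$, then $\delta\mapsto\mathbb E[r_\delta f(W)]$ is $C^1$ near zero, with gradient $\mathbb E\operatorname{Cov}\{W,f(W)\mid X\}$ at zero. Also $\|r_\delta-1\|_{L_2}=O(\|\delta\|)$, and $m_\delta\neq m_0$ for every admissible $\delta\ne0$.*

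*Proof.* Let $B=\|W\|+\mathbb E(\|W\|\mid X)$. By Jensen's inequality, $r_\delta\le e^{\|\delta\|B}$, and (A1) gives $\mathbb Ee^{\rho B/2}<\infty$. For $\|\delta\|\le\rho/10$, the gradient $\nabla_\delta r_\delta=r_\delta\{W-\mathbb E(r_\delta W\mid X)\}$ is bounded in norm by
$$
e^{\rho B/10}\big\{\|W\|+\mathbb E(e^{\rho B/10}\|W\|\mid X)\big\}.
$$
Both factors are in $L_4$, so the product is in $L_2$. Dominated convergence gives the first two claims.

For the last claim, $\langle\delta,m_\delta-m_0\rangle=\mathbb E\operatorname{Cov}(\langle\delta,W\rangle,r_\delta\mid X)$. Given $X$, this is the covariance of a nondegenerate variable with a strictly increasing function of itself, so it is positive. ∎

Let $A_\delta=\Sigma_0^{-1/2}(\Sigma_0^{1/2}\Sigma_\delta\Sigma_0^{1/2})^{1/2}\Sigma_0^{-1/2}$. This is the unique symmetric positive definite solution of $A\Sigma_0A=\Sigma_\delta$. With $T_\delta(w)=m_\delta+A_\delta(w-m_0)$, we have $G(\delta)=\mathbb E\|T_\delta(W)-W\|^2$. The next identity is the usual route to the equality case of the Gelbrich bound.

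**Lemma 2 (Excess over the Gelbrich cost).** *For any coupling $(W,W')$ of $P_0$ and $P_\delta$,*
$$
\mathbb E\|W'-W\|^2=G(\delta)+\mathbb E\big\|A_\delta^{-1/2}\{W'-T_\delta(W)\}\big\|^2. \tag{2}
$$
*Consequently, writing $T_\delta F_x$ for the image of $F_x$ under $T_\delta$,*
$$
\mathbb E\,d_W^2(T_\delta F_X,F_{X,\delta})\le\|A_\delta\|\{C(\delta)-G(\delta)\}. \tag{3}
$$

*Proof.* We have $\operatorname{tr}(A_\delta^{-1}\Sigma_\delta)=\operatorname{tr}(A_\delta\Sigma_0)$. Expanding the squares shows that $\mathbb E\|W'-W\|^2-G(\delta)$ and the last term of (2) both equal
$$
2\operatorname{tr}(A_\delta\Sigma_0)-2\,\mathbb E\langle W-m_0,W'-m_\delta\rangle.
$$
For (3), couple $F_x$ and $F_{x,\delta}$ optimally and measurably in $x$ (Villani, 2009, Corollary 5.22), and apply (2). ∎

## Appendix B: Proof of the classification

The implication (ii) ⇒ (i) is immediate. For the other two we use the following observation.

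**Domain of a Gaussian–Wishart law.** If a cumulant generating function has the form (1) near zero, then it is finite exactly on the convex set $\{t:\lambda_j-t_j\in\Omega_j\text{ for all }j\ge1\}$, and (1) holds on that set. To see this, follow a ray from the origin. A finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singularity (Widder, 1941, Chapter II). The right side of (1) is analytic until the ray leaves the set, and it tends to infinity at the exit point.

### B.1 Sufficiency

Assume (iii) and let $\delta$ be admissible. Tilting replaces $a(x)$ by $a(x)+S\delta_0$, and $\lambda_j$ by $s_j=\lambda_j-\delta_j\in\Omega_j$.

In a simple algebra, let $Q(z)=2M(z)^2-M(z^2)$. For $z\in\Omega$, this operator is symmetric, positive definite and preserves $\Omega$. It satisfies (Faraut and Korányi, 1994, Chapters II and III)
$$
Q(z)^{-1}=Q(z^{-1}),\qquad Q(Q(z)y)=Q(z)Q(y)Q(z),\qquad \det\{Q(z)y\}=(\det z)^2\det y.
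$$
Put $y_j=Q(s_j^{1/2})\lambda_j$ and $z_j=Q(s_j^{-1/2})y_j^{1/2}$. Then
$$
Q(z_j)s_j=Q(s_j^{-1/2})Q(y_j^{1/2})\mathbf 1_j=Q(s_j^{-1/2})y_j=\lambda_j,
$$
and hence
$$
\frac{\det\{\lambda_j-Q(z_j)t_j\}}{\det\lambda_j}=\frac{\det(s_j-t_j)}{\det s_j}.
$$
Therefore the map
$$
w_0\mapsto w_0+S\delta_0,\qquad w_j\mapsto v_j+Q(z_j)(w_j-v_j)
$$
sends $F_x$ to $F_{x,\delta}$ for almost every $x$. It does not depend on $x$, so it sends $P_0$ to $P_\delta$. Its matrix is symmetric positive definite, so it equals $T_\delta$. By (2), $C(\delta)\le G(\delta)$, which proves (ii).

### B.2 A differential equation for the cumulant function

Assume (i). By Lemma 1, the coefficients of $T_\delta$ are $C^1$ near zero. Write
$$
\frac{d}{ds}T_{su}(w)\Big|_{s=0}=b(u)+L(u)w,
$$
where $b$ and $L$ are linear in $u$ and $L(u)$ is symmetric. In particular, $G(su)=O(s^2)$.

Take $u=e_i$. By (i) and (3), there are nonzero $s_n\to0$ with $\mathbb E\,d_W^2(T_{s_nu}F_X,F_{X,s_nu})=o(s_n^2)$. Along a subsequence, $d_W(T_{s_nu}F_x,F_{x,s_nu})=o(|s_n|)$ for almost every $x$.

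For purely imaginary $t$, the function $w\mapsto e^{t^\top w}$ is bounded and Lipschitz. Its integrals under these two laws thus differ by $o(|s_n|)$, so their derivatives at $s=0$ agree:
$$
\int\langle u,w-\nabla\Lambda_x(0)\rangle e^{t^\top w}F_x(dw)=\int t^\top\{b(u)+L(u)w\}e^{t^\top w}F_x(dw).
$$
Both sides are linear in $u$. They are also holomorphic in $t$ on the tube over the interior of $\{\Lambda_x<\infty\}$. Thus, for almost every $x$, the function $\Lambda=\Lambda_x$ satisfies
$$
\langle u-L(u)t,\nabla\Lambda(t)\rangle=\langle u,\nabla\Lambda(0)\rangle+\langle b(u),t\rangle \tag{4}
$$
for all $u\in\mathbb R^q$ and all $t$ in that interior. The following proposition then gives (iii).

### B.3 Solving the equation

**Proposition 2 (Rigidity).** *Let $\mathcal F$ be a nonempty family of laws on $\mathbb R^q$, each with nonsingular covariance and with cumulant function finite near zero. Suppose they satisfy (4) with the same linear maps $b$ and $L$, where every $L(u)$ is symmetric. Then they all have the form (1), and only $a$ and the $p_j$ depend on the law.*

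The passage from a Lie algebra to a product below follows the Koecher–Vinberg construction (Faraut and Korányi, 1994, Chapter III). Reading the Jordan identity from the symmetry of cumulants is in the spirit of Casalis (1991b).

*Proof.* For $F\in\mathcal F$, let $\Lambda$ be its cumulant function, $m$ its mean and $\Theta_F$ the interior of $\{\Lambda<\infty\}$. For $t\in\Theta_F$, put $H_t=\nabla^2\Lambda(t)$, which is positive definite. Let $\Gamma_t(y)$ be the derivative of $H_t$ in direction $y$, so that $\Gamma_t(y)y'=\Gamma_t(y')y$.

Write $\xi=(u,B)$ for the vector field $\xi(t)=u-Bt$, and put $\xi\Lambda=\langle\xi,\nabla\Lambda\rangle$. If $\xi\Lambda$ is affine, then its Hessian vanishes, that is,
$$
\Gamma_t(\xi(t))=B^\top H_t+H_tB. \tag{5}
$$
By (4), this applies to $\xi_u=(u,L(u))$. We repeatedly use that $B\mapsto BH_t+H_tB$ is injective.

*Step 1: Separating the Gaussian component.* Let $V_0=\bigcap_u\ker L(u)$. Differentiating (4) gives
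$$
H_t\{u-L(u)t\}=b(u)+L(u)\nabla\Lambda(t), \tag{6}
$$
and in particular $b(u)=H_0u-L(u)m$.

Fix $n\in V_0$. At $t=sn$, equation (4) gives $\nabla\Lambda(sn)=m+sH_0n$. Hence $\langle n,W\rangle$ is Gaussian under $F$, and $\Lambda$ is finite on the line $\mathbb Rn$. Since $\{\Lambda<\infty\}$ is convex and contains a ball about zero, this line lies in $\Theta_F$. By (6),
$$
H_{sn}u=H_0u+sL(u)H_0n\qquad\text{for all }s\in\mathbb R.
$$
A matrix that is affine in $s$ and positive definite for all $s$ is constant. This has two consequences. First, $H_0n\in V_0$. Second, $\Gamma_0(n)=0$, so $L(n)=0$ by (5).

Taking $u=n$ in (4) now gives $\langle n,\nabla\Lambda(t)\rangle=\langle n,m\rangle+\langle H_0n,t\rangle$. For $t_0\in V_0$ and small $t'\in V:=V_0^\perp$, integration yields
$$
\Lambda(t_0+t')=\langle m,t_0\rangle+\tfrac12\langle St_0,t_0\rangle+\Lambda(t'),
$$
where $S=H_0|_{V_0}=b|_{V_0}$ is the same for all $F$.

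Each $L(u)$ preserves $V$, so the projections of the laws on $V$ satisfy (4) there. Since $L(n)=0$ for $n\in V_0$, the matrices $L(u)$ with $u\in V$ have no common kernel in $V$. We may therefore work on $V$ and assume $V_0=\{0\}$.

*Step 2: A Lie algebra of symmetries.* Let $\mathfrak g$ consist of the affine fields $\xi$ for which $\xi\Lambda$ is affine on $\Theta_F$ for every $F\in\mathcal F$. Affine fields map affine functions to affine functions. Hence $\mathfrak g$ is closed under the bracket of vector fields,
$$
[(u,B),(u',B')]=(Bu'-B'u,\;BB'-B'B).
$$
Let $\mathfrak p$ and $\mathfrak k$ be the subspaces of $\mathfrak g$ with $B$ symmetric and skew-symmetric, respectively. By (5) at $t=0$, a symmetric $B$ is determined by $u$, so $\mathfrak p=\{\xi_u:u\in V\}$. Also $[\mathfrak p,\mathfrak p]\subset\mathfrak k$ and $[\mathfrak k,\mathfrak p]\subset\mathfrak p$.

We claim that $L$ is injective. Let $\mathcal N=\{z:L(z)=0\}$. For $z\in\mathcal N$, the bracket $[\xi_u,\xi_z]=(L(u)z,0)$ lies in $\mathfrak p$, so $L(u)$ preserves $\mathcal N$. If $z\in\mathcal N$ is an eigenvector of $L(u)$ with eigenvalue $\ell$, then (5) gives
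$$
0=\langle\Gamma_0(z)u,z\rangle=\langle\Gamma_0(u)z,z\rangle=2\ell\langle H_0z,z\rangle.
$$
Thus every $L(u)$ vanishes on $\mathcal N$, and $\mathcal N\subset V_0=\{0\}$.

*Step 3: A distinguished tilt.* Give $\mathfrak p$ the inner product $\operatorname{tr}\{L(u)L(u')\}$ and choose an orthonormal basis $\xi^i=(u_i,L_i)$. Put
$$
\Phi(t)=\sum_i\|\xi^i(t)\|^2.
$$
Its Hessian $2\sum_iL_i^2$ is positive definite because $V_0=\{0\}$.

Let $\eta=(w,R)\in\mathfrak k$. The map $B\mapsto RB-BR$ is skew for the trace inner product, so $[\eta,\xi^i]=\sum_lc_{il}\xi^l$ with $c_{il}=-c_{li}$. The derivative of $\xi^i$ along $\eta$ is $[\eta,\xi^i]-R\xi^i$. Therefore
$$
\eta\Phi(t)=2\sum_{i,l}c_{il}\langle\xi^i(t),\xi^l(t)\rangle-2\sum_i\langle\xi^i(t),R\xi^i(t)\rangle=0.
$$
The flows of $\mathfrak k$ thus generate a group $\mathcal K$ of Euclidean isometries that preserve $\Phi$. Let $t_*$ be the unique minimizer of $\Phi$ on the closed convex hull of the orbit $\mathcal K\cdot0$. By uniqueness, $\mathcal K$ fixes $t_*$. Hence every field in $\mathfrak k$ vanishes at $t_*$.

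We check that $t_*\in\Theta_F$ for every $F$. Let $\phi_s$ be the flow of $\eta\in\mathfrak k$. For small $s$ and $t$, the difference
$$
\Lambda(\phi_st)-\Lambda(t)=\int_0^s(\eta\Lambda)(\phi_{s'}t)\,ds'
$$
is an affine function $\ell_s(t)$. The functions $e^{\Lambda(\phi_st)}$ and $e^{\Lambda(t)+\ell_s(t)}$ are Laplace transforms of finite measures. They agree near zero, so they agree everywhere. It follows that $\mathcal K$ preserves $\{\Lambda<\infty\}$. This convex set contains a ball about zero, so it contains a ball of the same radius about each point of the convex hull of $\mathcal K\cdot0$. Hence $t_*\in\Theta_F$.

*Step 4: The Jordan identity.* If $\xi=(u,B)\in\mathfrak p$ vanishes at $t_*$, then (5) gives $B=0$, so $\xi=0$. Evaluation at $t_*$ is therefore a bijection from $\mathfrak p$ to $V$. Write the field with value $y$ at $t_*$ as
$$
\xi(t_*+z)=y-M(y)z.
$$
The map $M$ is linear and injective, takes symmetric values, and does not depend on $F$. Brackets of these fields lie in $\mathfrak k$ and so vanish at $t_*$. This says that $M(y)y'=M(y')y$. Hence $y\circ y'=M(y)y'$ is a commutative product.

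Fix $F$ and put $H=H_{t_*}$. By (5), $\Gamma_{t_*}(y)=M(y)H+HM(y)$. Symmetry of third derivatives then gives $M(y)Hy'=M(y')Hy$. The form $\langle M(y)Hy',y''\rangle$ is thus symmetric in $(y,y')$. It equals $\langle Hy',y\circ y''\rangle$, so it is symmetric in $(y,y'')$ as well. It is therefore symmetric in $(y',y'')$, which means that $H$ commutes with every $M(y)$.

Let $\gamma(z)=\nabla\Lambda(t_*+z)-\nabla\Lambda(t_*)$. For each $y$, the function
$$
\langle y-y\circ z,\gamma(z)\rangle=\langle y,\{I-M(z)\}\gamma(z)\rangle
$$
is affine in $z$. Its value and derivative at zero show that $\{I-M(z)\}\gamma(z)=Hz$. Defining $z^{l+1}=z\circ z^l$, we obtain for small $z$
$$
\gamma(z)=H(z+z^2+z^3+\cdots). \tag{7}
$$
Since $\gamma$ is a gradient, each homogeneous term has a symmetric Jacobian. The Jacobian of the quartic term is
$$
H\{M(z^3)+M(z)M(z^2)+2M(z)^3\}.
$$
Its symmetry forces $M(z)M(z^2)=M(z^2)M(z)$, which is the Jordan identity.

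*Step 5: Identifying the law.* Because each $M(y)$ is symmetric, the orthogonal complement of an ideal is an ideal. Thus $V$ is an orthogonal sum of minimal ideals $V_1,\dots,V_J$, which annihilate one another. Each has a nonzero product because $M$ is injective, so each is simple. By Albert's theorem, a finite-dimensional simple real Jordan algebra has a unit (Schafer, 1966, Chapter IV). Hence $V_j$ is a simple Euclidean Jordan algebra, with unit $\mathbf 1_j$. Its inner product is $\alpha_j\operatorname{tr}(y\circ z)$ for some $\alpha_j>0$ (Faraut and Korányi, 1994, Proposition III.4.1).

The operator $H$ commutes with $M(\mathbf 1_j)$, which is the projection on $V_j$. Its eigenspaces in $V_j$ are ideals, so $H=\sigma_jI$ on $V_j$ with $\sigma_j>0$. The function $-\log\det(\mathbf 1_j-z_j)=\sum_{l\ge1}\operatorname{tr}(z_j^l)/l$ has gradient $\alpha_j^{-1}(\mathbf 1_j+z_j+z_j^2+\cdots)$. Set $p_j=\alpha_j\sigma_j$ and $\lambda=t_*+\sum_j\mathbf 1_j$. Integrating (7) gives, near $t_*$ and for some vector $v$,
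$$
\Lambda(t)=\text{constant}+\langle v,t\rangle-\sum_jp_j\log\det(\lambda_j-t_j).
$$
Apply the observation on domains to the tilt of $F$ by $t_*$. It shows that this formula holds wherever $\Lambda$ is finite. Since $\Lambda(0)$ is finite, it also shows that $\lambda_j\in\Omega_j$.

The algebras and $\lambda$ do not depend on $F$, and it remains to show the same for $v$. With $y=\xi_u(t_*)$, we have $\xi_u(t)=y\circ(\lambda-t)$. This field sends $\log\det(\lambda_j-t_j)$ to the constant $-\operatorname{tr}y_j$. Comparing linear terms in (4) gives $b(u)=-L(u)v$ for all $u$. This determines $v$ because $V_0=\{0\}$. ∎

### B.4 Proof of Proposition 1

(a) If $D(\delta)=G(\delta)$, then $T_\delta P_0=P_\delta$ by (2). The two laws are equivalent, so $T_\delta$ maps their common compact support onto itself. This support has positive width in every direction. Comparing widths along eigenvectors gives $A_\delta=I$. A translation that preserves a compact set is trivial, so $m_\delta=m_0$. Lemma 1 then gives $\delta=0$.

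(b) Let $q=1$ and let $X$ be uniform on $[0,1)$. Let $F_x$ have density proportional to $e^{-w^2/2}f(w-x)$, where $f$ is positive, continuous, nonconstant and has period one. Then $F_{x,\delta}$ is the translate by $\delta$ of $F_{(x-\delta)\bmod1}$. Averaging over $x$ shows that $P_\delta$ is the translate of $P_0$ by $\delta$, so $G(\delta)=D(\delta)=\delta^2$. The conditional laws have full support and are not Gaussian, so they do not have the form (1). ∎

## Appendix C: Proof of the worst-case rate

### C.1 Upper bound

Since $G_k\ge G$, it suffices to treat $k=2$. Let $\widetilde D$ and $\widetilde G$ be the costs of the corresponding tilt of $\Sigma_0^{-1/2}(W-m_0)$. Both $D$ and $G$ are squared Wasserstein distances, so
$$
D\le\lambda_{\max}(\Sigma_0)\widetilde D,\qquad G\ge\lambda_{\min}(\Sigma_0)\widetilde G.
$$
We may therefore assume $m_0=0$ and $\Sigma_0=I$, and prove $D\le KqG$.

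Write $\delta=su$ with $\|u\|=1$ and $s>0$, and let $\ell(s)=\log\mathbb Ee^{s\langle u,W\rangle}$. Standardized log-concave variables have uniformly exponential tails (Borell, 1974). Hence there is a universal $s_0\in(0,1/2]$ with $1/2\le\ell''\le2$ on $[0,2s_0]$. By convexity of $\ell$,
$$
\sqrt{G(\delta)}\ge\langle u,m_\delta\rangle=\ell'(s)\ge\tfrac12\min(s,s_0). \tag{8}
$$

*Small tilts.* Let $s\le s_0$. Then $\operatorname{Var}(r_\delta)=e^{\ell(2s)-2\ell(s)}-1\le e^{2s^2}-1\le4s^2$. Peyre (2018) proves that
$$
d_W(P_0,P_\delta)\le2\sup\Big\{\int f\,d(P_\delta-P_0):\int\|\nabla f\|^2dP_0\le1\Big\}.
$$
A log-concave law with identity covariance satisfies $\operatorname{Var}f\le K_1q\,\mathbb E\|\nabla f\|^2$, with $K_1$ universal (Kannan et al., 1995; Bobkov, 1999). By Cauchy–Schwarz and (8),
$$
D\le4K_1q\operatorname{Var}(r_\delta)\le16K_1qs^2\le64K_1q\,G.
$$

*Large tilts.* Let $s>s_0$. Here $G=\|m_\delta\|^2+\|\Sigma_\delta^{1/2}-I\|_F^2$. The independent coupling and (8) give
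$$
D\le\|m_\delta\|^2+\operatorname{tr}\Sigma_\delta+q\le2G+3q\le(2+12q/s_0^2)\,G.
$$

### C.2 A convex penalty that preserves moments

The lower bound rests on changing a log-concave law by a log-concave factor without changing its low-order moments. The use of small caps is related to the perturbations with which Rademacher (2012) showed that the covariance determinant of a convex body is not monotone under inclusion.

**Lemma 3.** *For every $k\ge2$ there are a dimension $n$, a compactly supported log-concave law $\alpha$ on $\mathbb R^n$ with identity covariance, and a convex function $U:\mathbb R^n\to[0,\infty)$, such that the law $\beta\propto e^{-U}\alpha$ differs from $\alpha$ but has the same moments up to order $k$.*

*Proof.* Let $r=\lceil k/2\rceil$, and let $g_j$ be the $2j$-th standard normal moment. For $x\in\mathbb R^n$ put
$$
\tau_j(x)=n^{-1/2}\sum_{i=1}^n(x_i^{2j}-g_j),\qquad \tau=(\tau_1,\dots,\tau_r).
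$$
The set $\mathcal B_n=\{\tau_{r+1}\le0\}$ is a compact, strictly convex body. Let $\alpha_n$ be the standard Gaussian law conditioned on $\mathcal B_n$.

*Choice of dimension.* Under the standard Gaussian law, $(\tau,\tau_{r+1})$ converges to a nondegenerate Gaussian vector, and its moments of each order are bounded in $n$. Hence the law of $\tau$ under $\alpha_n$ converges, with all moments, to a law $\nu$ with positive density on $\mathbb R^r$.

Moreover, each $t\in\mathbb R^r$ is a limit of points of $\tau(\partial\mathcal B_n)$. Indeed, the central limit theorem provides $x_n\in\mathbb R^n$ with $(\tau,\tau_{r+1})(x_n)\to(t,0)$. Multiplying $x_n$ by a factor $1+o(n^{-1/2})$ puts it on $\partial\mathcal B_n$ and changes $\tau(x_n)$ by $o(1)$.

We claim that for some $n$, every nonzero polynomial $f$ of degree at most $r$ with $\int f(\tau)\,d\alpha_n=0$ is negative somewhere on $\tau(\partial\mathcal B_n)$. Otherwise, choose a counterexample for each $n$, normalize its coefficients and pass to a convergent subsequence. The limit is a nonzero polynomial that is nonnegative on $\mathbb R^r$ and has zero integral under $\nu$. This is impossible. Fix such an $n$ and drop it from the notation.

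*Construction of the penalty.* Let $\pi:\mathbb R^n\to\mathbb R^d$ list the nonconstant monomials of degree at most $r$ in $\tau$, centered under $\alpha$. By the claim, zero is interior to the convex hull of $\pi(\partial\mathcal B)$. It is therefore interior to the convex hull of finitely many points $\pi(z_l)$ with $z_l\in\partial\mathcal B$.

By strict convexity, there is an affine function whose positive part $U_l$ is supported, within $\mathcal B$, on an arbitrarily small cap around $z_l$. Normalize it so that $\int U_l\,d\alpha=1$. Then $y_l=\int U_l\,\pi\,d\alpha$ is arbitrarily close to $\pi(z_l)$. Choose the caps so small that $U_l(0)=0$ and zero is interior to the convex hull of the $y_l$. Now average each $U_l$ over permutations and sign changes of the coordinates. This keeps it convex and nonnegative, and leaves $U_l(0)$ and $y_l$ unchanged.

The smooth map
$$
(a_l)\mapsto\int\pi\exp\Big(-\sum_la_lU_l\Big)d\alpha
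$$
vanishes at zero. Its derivative there is $(a_l)\mapsto-\sum_l a_ly_l$, which is surjective and has a strictly positive vector in its kernel. By the implicit function theorem, the map has a zero with all $a_l>0$. Put $U=\sum_la_lU_l$. This function is convex, continuous and nonconstant on $\mathcal B$, so $\beta\ne\alpha$. Also $\int\pi\,d\beta=0=\int\pi\,d\alpha$.

*Equality of moments.* Both laws are invariant under permutations and sign changes. Averaging a polynomial of degree at most $k$ over this group gives a symmetric polynomial of degree at most $r$ in $x_1^2,\dots,x_n^2$. By Newton's identities, this is a polynomial of degree at most $r$ in $\tau$, so its integrals under $\alpha$ and $\beta$ agree. Invariance also makes the covariance of $\alpha$ a multiple of the identity, and a rescaling finishes the proof. ∎

### C.3 Lower bound

Take $n,\alpha,\beta,U$ from Lemma 3.

*Dimensions $q>n$.* Put $N=\lfloor(q-1)/n\rfloor$, so that $N\ge q/(2n)$. Let $\bar\alpha$ be the law on $\mathbb R^{q-1}$ with $N$ independent blocks of law $\alpha$ and independent standard normal remaining coordinates. Define $\bar\beta$ in the same way from $\beta$. Then $\bar\beta\propto e^{-\bar U}\bar\alpha$, where $\bar U$ is the sum of $U$ over the blocks. Note that $\bar U$ is bounded on the support of $\bar\alpha$.

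For $\epsilon\in(0,1)$, consider the log-concave law on $\mathbb R^{q-1}\times\mathbb R$ proportional to
$$
e^{-y}\,1\{y\ge\epsilon\bar U(x)\}\,\bar\alpha(dx)\,dy.
$$
Under it, $x$ has law proportional to $e^{-\epsilon\bar U}\bar\alpha$ and $y=\epsilon\bar U(x)+E$, where $E$ is an independent standard exponential variable. After tilting by $e^{-(1/\epsilon-1)y}$, $x$ has law $\bar\beta$ and $y=\epsilon\{\bar U(x)+E\}$.

The covariance $S_\epsilon$ of the untilted law tends to $I$ as $\epsilon\to0$. Apply the linear map $\operatorname{diag}(1,\dots,1,\kappa^{-1/2})S_\epsilon^{-1/2}$ to both laws. This gives a log-concave law $P_0^\epsilon$ with condition number $\kappa$ and a nontrivial exponential tilt $P_\delta^\epsilon$ of it. Let $\mathcal E$ be the law of $\kappa^{-1/2}E$, and let $\Delta_0$ be the point mass at zero. As $\epsilon\to0$, in $d_W$ and in all moments,
$$
P_0^\epsilon\to\bar\alpha\otimes\mathcal E,\qquad P_\delta^\epsilon\to\bar\beta\otimes\Delta_0.
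$$
In particular, $D\to Nd_W^2(\alpha,\beta)+2/\kappa$.

The law $\bar\beta\otimes\mathcal E$ has the same moments up to order $k$ as $\bar\alpha\otimes\mathcal E$, and its density is bounded away from zero on some ball. Add to this density, on that ball, the polynomial of degree at most $k$ that makes all moments of orders $0,\dots,k$ equal to those of $P_0^\epsilon$. The Gram matrix of the monomials on the ball is invertible, so this polynomial exists and tends to zero with $\epsilon$. For small $\epsilon$ the result is a probability law $P^\epsilon$, and $P^\epsilon\to\bar\beta\otimes\mathcal E$ in $d_W$. Hence
$$
G_k\le d_W^2(P^\epsilon,P_\delta^\epsilon)\to d_W^2(\mathcal E,\Delta_0)=2/\kappa.
$$
It follows that
$$
R_k(q,\kappa)\ge\frac{N\kappa}{2}\,d_W^2(\alpha,\beta)\ge\frac{d_W^2(\alpha,\beta)}{4n}\,q\kappa.
$$

*Dimensions $2\le q\le n$.* Let $\varphi$ be the standard normal density, and let $\omega\ge0$ be a nonzero smooth function supported in $[1,2]$. For a small fixed $\epsilon>0$,
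$$
\varphi(z_1)\varphi(z_2)+\epsilon\,\omega^{(k+1)}(z_1)\,\omega(z_2)
$$
is a log-concave density. Its tilt by $e_2$ is obtained by multiplying it by $e^{z_2-1/2}$. Since $\omega^{(k+1)}$ is orthogonal to polynomials of degree at most $k$, the two laws have the moments of $N(0,I)$ and $N(e_2,I)$ up to order $k$. Their first marginals differ because $\int\omega(z)(e^{z-1/2}-1)\,dz>0$. Let $c_k'>0$ be the squared Wasserstein distance between these marginals.

Multiply the second coordinate by $\kappa^{-1/2}$ and append $q-2$ independent standard normal coordinates. Then $G_k\le1/\kappa$ and $D\ge c_k'$, so $R_k(q,\kappa)\ge c_k'\kappa\ge(c_k'/n)\,q\kappa$. This completes the proof of Theorem 2. ∎

## Appendix D: Proof of the bound for optimal shifts

Let $J_\kappa=\operatorname{diag}(1,\kappa^{-1/2},\dots,\kappa^{-1/2})$. Tilting $Z$ by $\zeta$ is the same as tilting $W=J_\kappa Z$ by $\delta=J_\kappa^{-1}\zeta$. Write $\mathbb E_\zeta$ for expectation under the tilted marginal law. No constant below depends on $\kappa$.

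*A path that fixes two moments of the leading component.* By Lemma 1 and (A3), the map
$$
\zeta\mapsto\big(\mathbb E_\zeta Z_1,\ \mathbb E_\zeta Z_1^2,\ \mathbb E_\zeta h(Z_1)\big)
$$
is $C^1$ with surjective derivative at zero. Hence there is a $C^1$ path $\zeta(s)$, $0\le s\le s_1$, with $\zeta(0)=0$, along which
$$
\mathbb E_{\zeta(s)}Z_1=0,\qquad\mathbb E_{\zeta(s)}Z_1^2=1,\qquad\mathbb E_{\zeta(s)}h(Z_1)=\mathbb Eh(Z_1)-s.
$$
We take $s_1$ small enough that the path stays in the neighborhood given by Lemma 1. Put $\delta(s)=J_\kappa^{-1}\zeta(s)$.

*Nominal cost.* Let $m(s)$ be the tilted mean of $Z$, and let $R(s)$ be the lower triangular Cholesky factor of its tilted covariance. Both $m(s)$ and $R(s)-I$ are $O(s)$. The first entry of $m(s)$ and the first row of $R(s)-I$ are zero. For a standard normal vector $\xi$, the pair $J_\kappa\xi$ and $J_\kappa\{m(s)+R(s)\xi\}$ couples the two Gaussian laws that define $G$. Hence
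$$
\frac{\|m(s)\|^2}{\kappa}\le G(\delta(s))\le\frac{\|m(s)\|^2+\|R(s)-I\|_F^2}{\kappa}\le\frac{K_2^2s^2}{\kappa}.
$$
Put $c_0=\|m(s_1)\|$, which is positive by Lemma 1 because $\zeta(s_1)\neq0$. For $0<c\le c_0\kappa^{-1/2}$, continuity gives an $s\le s_1$ with $G(\delta(s))=c^2$. This $s$ satisfies $s\ge\sqrt\kappa\,c/K_2$.

*Benefit.* We have $|\mu_1(W)-h(Z_1)|\le\kappa^{-1/2}\|Z\|$. The term $\mu_0(X)$ does not contribute to $\theta$, because $\mathbb E(r_\delta\mid X)=1$. By Cauchy–Schwarz and Lemma 1 applied to $Z$,
$$
|\theta(\delta(s))+s|\le\kappa^{-1/2}\sqrt q\,\|r_{\delta(s)}-1\|_{L_2}\le K_3\kappa^{-1/2}s.
$$
For $\kappa\ge\kappa_0:=\max(1,4K_3^2)$, it follows that $\theta(\delta(s))\le-s/2\le-a\sqrt\kappa\,c$, with $a=1/(2K_2)$.

*True cost.* Since $\mu_1$ is 1-Lipschitz, every admissible tilt satisfies
$$
|\theta(\delta)|=\Big|\int\mu_1\,d(P_\delta-P_0)\Big|\le\sqrt{D(\delta)}.
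$$
This gives the second inequality of Theorem 3. Applied to $\delta_c^*$, it gives $D(\delta_c^*)\ge a^2\kappa c^2$. ∎

**Examples satisfying (A3).** A Lipschitz function $h$ that is not affine is not a quadratic polynomial. Hence the monomials of degree at most two, together with $z_2z_1^2$, $z_3z_1^2$ and $z_3h(z_1)$, are linearly independent on a large ball. There is thus a smooth compactly supported function that integrates to zero against those monomials and against $z_3z_1^2$, but not against $z_2z_1^2$ or $z_3h(z_1)$. Adding any sufficiently small nonzero multiple of it to the standard Gaussian density gives a log-concave law with mean zero and identity covariance. Without covariates, the first three coordinates of the vectors in (A3) then form a triangular matrix with nonzero diagonal.
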